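# Completeness by Counting: On the Difficulty of Predicting Small Classes of Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a learner is told that an unknown automaton belongs to a given list. How short must the list be before this helps? Pitt and Warmuth proved that the class of all DFAs is prediction-complete for logspace. We show that, once a vanishing fraction of the $n$-state DFAs is set aside, completeness is inherited by *every* subclass that is not too small to have it. A class of the remaining DFAs is prediction-complete for logspace, under reductions with advice, if and only if it contains $2^{n^{\Omega(1)}}$ different accessible transition graphs. The class may be chosen by an adversary and needs no closure properties. Consequently, such a class either simulates every logspace concept class or cannot simulate even the concepts consisting of a single word. Predicting a random DFA also remains complete after an arbitrary hint about it is disclosed, provided that $n^{\Omega(1)}$ bits of uncertainty about its accessible transition graph remain. Neither the exceptional set nor the advice can be removed.

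## 1 Introduction

A prediction algorithm receives words drawn from an unknown distribution, labelled by an unknown concept, and must guess the label of a further word. Pitt and Warmuth [13] introduced reductions between such problems. Their main theorem says that every concept class that can be evaluated in logarithmic space reduces to the class of deterministic finite automata (DFAs).

The automata in their reduction are built to simulate Turing machines, and a learner may have good reason to believe that its target is not one of them. One would therefore like to know which *subclasses* of the DFAs are complete.

There is an obvious obstruction. Call the accessible part of a DFA, with the accepting states left unmarked, its *skeleton*. A learner that knows the skeleton only has to remember a label for each state. A class with few skeletons can be predicted by trying them all.

We prove that, for almost all automata, this is the only obstruction. We define a set of *typical* DFAs, containing all but a vanishing fraction of those with $n$ states. A class of typical DFAs is complete for logspace exactly when, for some $\delta>0$ and all large $n$, its members with at most $n$ states have at least $2^{n^\delta}$ skeletons. There are $n^{\Theta(n)}$ typical skeletons, and *any* $2^{n^\delta}$ of them suffice.

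Size alone could not force completeness in this range. The DFAs with no accepting state are a $2^{-n}$ fraction of all DFAs and are trivial to predict, whereas our classes may be an $n^{-\Theta(n)}$ fraction.

The difficulty is that the reduction cannot choose any transitions. It has to use the automata it is given, and these may differ everywhere or almost nowhere. We show that a typical automaton can be made to consult its own transition table. A fixed word sends all states into a small set, the *hub*. A short description tells us how to move among the hub states, so many members of the class share one description. Excursions from the hub nearly determine the skeleton, so these members must differ on many excursions. A shattering argument turns the differences into independent bits, which we store a concept in and read as often as needed.

Our reductions use polynomial advice depending on the class. Their conclusion is therefore prediction of logspace concepts by polynomial-size circuits. Section 7 shows that the theorem is false without advice, and false without an exceptional set.

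## 2 Background

Kearns and Valiant [10] used the reduction of [13] to show that predicting DFAs is as hard as inverting RSA or factoring Blum integers. Daniely and Vardi [6] obtained hardness under the uniform distribution on words, assuming local pseudorandom generators. In both works the reduction designs the target automaton.

The closest earlier result on targets that are not designed is due to Angluin, Eisenstat, Kontorovich and Reyzin [2]. They showed that random DFAs cannot be learned with polynomially many statistical queries under arbitrary distributions. That result concerns a restricted kind of algorithm and the whole random ensemble. Ours is a reduction, so it applies to all algorithms, and it covers every subclass of the typical automata above the counting threshold.

In the other direction, Cheng [5] showed that random DFAs are learnable in polynomial time from uniformly random words, answering a question of Fish and Reyzin [7]. There is no conflict, since the words produced by our reduction are far from uniform.

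Two earlier ideas are central to the proof. The nested words that shrink the state set, their analysis through nonuniform random mappings, and the use of powers of a letter to obtain fresh randomness are from Nicaud's work on synchronizing random automata [12]. His aim was to merge all states. We also need these words to merge few pairs and to retain almost all information about the automaton. The shattering argument uses Natarajan's extension of Sauer's lemma [11, 9].

## 3 Definitions

Logarithms are to base 2. All DFAs have alphabet $\Sigma=\{a,b\}$. An $n$-state DFA has state set $[n]=\{1,\dots,n\}$ and start state 1, and $qz$ denotes the state reached from $q$ on the word $z$. Its encoding has length at least $n$ and at most polynomial in $n$.

A *random* DFA is uniform among all $n^{2n}2^n$ choices of transitions and accepting set. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$.

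**Definition 1** ([13]) *A* prediction problem *is a set $R$ of representations, each $r\in R$ denoting a language $c(r)$. It is* predictable *if some algorithm has the following property. For every $r$ of length at most $s$ and every distribution on words of length at most $m$, it uses time and labelled examples polynomial in $s,m,1/\epsilon$, and then mislabels a fresh word with probability at most $\epsilon$.*

We use the following problems.

- $R_{DFA}$ consists of all DFAs. A *class of DFAs* is any subset of it.
- $R_{BF}$ consists of all boolean formulas.
- $R_{WORD}$ consists of all words $r\in\Sigma^*$, with $c(r)=\{r\}$.

Let $\mathcal R_{\mathcal{LOG}}$ be the set of problems for which $\{(r,x):x\in c(r)\}$ is in logspace. It contains all three.

**Definition 2** *$R$* reduces with advice *to $R'$, written $R\trianglelefteq R'$, if there are maps $f,g$ such that, whenever $r\in R$, $|r|\le s$ and $|x|\le m$,*
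$$x\in c(r)\iff f(x,s,m)\in c(g(r,s,m)).$$
*Here $g(r,s,m)\in R'$ has length polynomial in $s,m$. The map $f$ is computable in time polynomial in $s,m$, given a polynomially long string that depends only on $s,m$.*

This is the nonuniform version of the reduction in [13]. It is transitive. Applying $f$ to every example turns a predictor for $R'$ into a predictor for $R$ with polynomial advice.

A class $R$ of DFAs is *complete* if every problem in $\mathcal R_{\mathcal{LOG}}$ reduces to it with advice. We do not require the set $R$ to be decidable. In any case $R$ reduces to $R_{DFA}$.

**Definition 3** *The* skeleton *of a DFA is the isomorphism type of its letter-labelled transition graph on the states reachable from 1, with the start state marked and acceptance ignored. For a class $R$, let $h_R(n)$ be the number of skeletons of its members with at most $n$ states.*

We rely on three known results.

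**Theorem 4** (Pitt and Warmuth [13]) *Every problem in $\mathcal R_{\mathcal{LOG}}$ reduces to $R_{DFA}$.*

A set $\mathcal F$ of functions *shatters* arguments $u_1,\dots,u_t$ if there are values $\varphi_{i,0}\ne\varphi_{i,1}$ such that, for each $\kappa\in\{0,1\}^t$, some member of $\mathcal F$ maps every $u_i$ to $\varphi_{i,\kappa_i}$.

**Lemma 5** (Natarajan [11]; see [9]) *If a set of functions from $U$ to $V$ shatters no $d+1$ arguments, then it has at most $(|U||V|^2)^d$ members.*

A *core* of a DFA is a strongly connected set of states that is closed under transitions and reachable from every state. There is at most one.

**Lemma 6** *Whp a random DFA has a core with at least $0.7n$ states* [8, 4]. *Whp, whenever one state is reachable from another, it is reachable by a word of length $O(\log n)$* [14, 1].

## 4 Prediction of Subclasses

**Theorem 7** *There is a set of DFAs, called typical, that contains a random $n$-state DFA whp and has the following property. For every class $R$ of typical DFAs, these statements are equivalent.*

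(a) *$R$ is complete.*

(b) *$R_{WORD}\trianglelefteq R$.*

(c) *For some $\delta>0$ and all large $n$, $h_R(n)\ge 2^{n^\delta}$.*

Since completeness passes to larger classes, any class whose typical members satisfy (c) is complete, whatever else it contains.

We first define the typical automata, then prove a simulation theorem, and finally deduce Theorem 7. Fix an integer $J\ge7$. Implied constants may depend on $J$, and $n$ is large in terms of $J$. Put
$$L=\lceil\log^2 n\rceil,\qquad K=256L^4,\qquad W=\lceil n^{2^{-J}}L\rceil,\qquad D=W^7,$$
$$\rho=n^{-10^{-J}},\qquad w=\lfloor\rho^{-1/10}\rfloor .$$
Thus $D\le n^{0.1}$ and $w\le W^{0.1}$. Following [12], define words
$$v_1=a^n,\qquad v_{j+1}=v_j(b^jv_j)^n,\qquad v=v_J.$$
The length of $v$ is polynomial in $n$.

**Definition 8** *Let $M$ be an $n$-state DFA.*

- *Its* hub *is $H=\{qv:q\in[n]\}$.*
- *The* weight *$\mu(p)$ of $p\in H$ is the fraction of states $q$ with $qv=p$. The set of* heavy *states is $H^\circ=\{p\in H:\mu(p)\ge W^{-2}\}$.*
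- *Its* controls *are the $D$ maps $p\mapsto pb^iv$ from $H$ to $H$, for $J\le i<J+D$.*
- *A* probe *is a word $b^{J+D}zv$ with $|z|\le 2L+1$. Each probe induces a map $H^\circ\to H$.*
- *A map $H^\circ\to H$ is* flat *if the preimage of every point has weight at most $\rho^{1/3}$.*
- *The* type *of a state $q$ is the list $(qzv)_{|z|\le L}$.*

**Definition 9** *$M$ is* $J$-good *if the following hold.*

(G1) *$|H|\le W$, all weights are at most $\rho$, and $H^\circ$ contains both an accepting and a rejecting state.*

(G2) *For all distinct $p_1,\dots,p_k\in H$ with $1\le k\le 2w$, each of the following requests is met by some control $\gamma$.*

- Merge *(for $k\ge2$): $\gamma(p_1)=\gamma(p_2)$, and $\gamma(p_2),\dots,\gamma(p_k)$ are distinct.*
- Prepare *(for any two different flat maps $\varphi_0,\varphi_1$): all $\gamma(p_j)$ are heavy, the $k$ sets $\{\varphi_0(\gamma(p_j)),\varphi_1(\gamma(p_j))\}$ are disjoint, and the set for $j=1$ has two elements.*
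- Place *(for $k=2$ and any heavy $p,p'$): $\gamma(p_1)=p$ and $\gamma(p_2)=p'$.*

(G3) *Every probe induces a flat map.*

(G4) *Each letter acts as an at most $K$-to-one map on $[n]$. At most $L$ states share their type with another state.*

(G5) *There is a core with at least $0.7n$ states, and at most $L$ states outside it are reachable from 1. Whenever one state is reachable from another, it is reachable within $L$ steps.*

**Lemma 10** *For each fixed $J\ge7$, a random DFA is $J$-good whp.*

The proof is in Section 5. By the lemma, we can choose $J(n)\to\infty$ so slowly that whp a random DFA is $J$-good for all $7\le J\le J(n)$. These are the *typical* DFAs.

We will simulate branching programs, written in the following form.

**Definition 11** *A* pebble program *of width $w$ on keys $\kappa\in\{0,1\}^t$ is a list of instructions $(\alpha,i,\beta_0,\beta_1)$, with cells $\alpha,\beta_0,\beta_1\in[w]$ and $i\in[t]$. A pebble starts in cell 1. An instruction moves it to $\beta_{\kappa_i}$ if it is in $\alpha$, and otherwise leaves it alone. The program accepts $\kappa$ if the pebble finishes in cell 2.*

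**Theorem 12** *Let $G$ be any set of $J$-good $n$-state DFAs with $h$ different skeletons, and let $1\le t\le W^{-10}\log h$ be an integer. There are automata $M_\kappa\in G$, for $\kappa\in\{0,1\}^t$, and an advice string of length polynomial in $n$, with the following property. From the advice and any pebble program $P$ of width $w$ on $t$-bit keys, one can compute, in time polynomial in $n$ and $|P|$, a word $x_P$ such that for every $\kappa$,*
$$M_\kappa\text{ accepts }x_P\iff P\text{ accepts }\kappa .$$

To compare different automata, number the states of each hub $1,\dots,|H|$ in increasing order. In this numbering, the *frame* of $M$ consists of $|H|$, the weights, the controls, the state $1v$, and the set of accepting hub states. The *profile* of $M$ assigns to each probe the map that it induces.

**Lemma 13** *The $J$-good $n$-state DFAs have at most $2^{W^9}$ frames. Those with a given frame and profile have at most $2^W$ skeletons.*

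**Proof:** Weights are multiples of $1/n$, so a frame takes $O(W\log n+DW\log W)=o(W^9)$ bits.

Now fix a frame and a profile. Let $p$ be the first heavy state, put $q_0=pb^{J+D}$, and let $Q$ be the set of states reachable from $q_0$. The profile gives the type of $q_0z$ for every $|z|\le L+1$. By (G5), every state of $Q$ is $q_0z$ for some $|z|\le L$. We therefore know which types occur in $Q$. For a state whose type is not shared, we also know the types of its two successors.

Let $Y$ be the set of states in $Q$ whose type is shared. To recover the transition graph on $Q$, it suffices to list the types of the members of $Y$ and the transitions with an end in $Y$. By (G4), these are $O(KL)$ items. Each takes $O(\log n)$ bits, since a type can be named by its position in the known list.

The graph on $Q$ determines the core, which is its only closed strongly connected component. By (G5), another $O(L\log n)$ bits describe the remaining accessible states, their transitions, and the start state. The total is polylogarithmic in $n$, and hence less than $W$. □

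**Proof of Theorem 12:** By Lemma 13, some frame is shared by members of $G$ with at least $h/2^{2W^9}$ different profiles. Restrict attention to these members.

A profile is a function from a set $U$ of at most $2^{2L+2}$ probes to a set $V$ of at most $W^W$ maps. Hence $\log(|U||V|^2)\le W^2$. By Lemma 5, the profiles shatter at least
$$\frac{\log h-2W^9}{W^2}\ge t$$
probes. We obtain probes $u_1,\dots,u_t$, maps $\varphi_{i,0}\neq\varphi_{i,1}$, and automata $M_\kappa$ with a common frame, such that $u_i$ induces $\varphi_{i,\kappa_i}$ in $M_\kappa$. By (G3), all these maps are flat. The advice consists of the frame, the $t$ probes, and the $2t$ maps.

We build $x_P$ from left to right. To *apply* a control is to append its word $b^iv$. This has the same effect on the hub in every $M_\kappa$. We keep a set of marked hub states, each labelled with one cell, and maintain this invariant:

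> For every $\kappa$, the word built so far takes $M_\kappa$ to a marked state, whose label is the current cell of the pebble on key $\kappa$.

Between instructions the labels are distinct, so there are at most $w$ marks. We begin with the word $v$ and one mark, on $1v$, labelled 1.

Consider an instruction $(\alpha,i,\beta_0,\beta_1)$. If no mark has label $\alpha$, the instruction has no effect on any key, and we append nothing. Otherwise let the marked states be $p_1,\dots,p_k$, with $p_1$ labelled $\alpha$.

Apply a control $\gamma$ that meets the Prepare request for $\varphi_{i,0},\varphi_{i,1}$, and then append $u_i$. If $M_\kappa$ was in $p_j$, it is now in $\varphi_{i,\kappa_i}(\gamma(p_j))$. Replace the marks as follows:

- For $\sigma=0,1$, label $\varphi_{i,\sigma}(\gamma(p_1))$ with $\beta_\sigma$.
- For $j>1$, give $\varphi_{i,0}(\gamma(p_j))$ and $\varphi_{i,1}(\gamma(p_j))$ the old label of $p_j$.

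The Prepare request ensures that no state receives conflicting labels. The invariant holds, and there are at most $2w$ marks. While two marks have the same label, apply a control that merges those two and keeps the others distinct, and move the marks accordingly. This preserves the invariant and restores distinct labels within $2w$ steps.

After the last instruction, replace label 2 by "accept" and every other label by "reject", and merge equal labels again. If one of the two labels is absent, put it on any unmarked hub state. By (G1) and a Place request, a final control sends the "accept" mark to an accepting state and the "reject" mark to a rejecting state.

Each control is found by examining the $D$ tables in the advice, so the construction takes polynomial time. □

**Proof of Theorem 7:** (a) implies (b) because $R_{WORD}\in\mathcal R_{\mathcal{LOG}}$.

Assume (b), and take $s=m$. The automata $g(r)$, for $r\in\Sigma^m$, have at most $m^C$ states, for a constant $C$ and all large $m$. Suppose $r\ne r'$ and that $g(r),g(r')$ have the same skeleton. Since $g(r)$ accepts $f(r)$ and rejects $f(r')$, these two words lead to different states of that skeleton. Each skeleton therefore serves at most $m^C$ words $r$, and
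$$h_R(m^C)\ge 2^m/m^C.$$
Since $h_R$ is nondecreasing, (c) follows. This implication does not use typicality.

Assume (c). By Theorem 4, it suffices to show that $R_{DFA}\trianglelefteq R$.

Pad a DFA with at most $s$ states to exactly $s$ states. Describe it by a key of $2s^2+s$ bits: one for each possible transition $(q,\sigma,q')$, and one for the acceptance of each state. For an input word $x$, form a pebble program $P(x)$ with two cells $q,\bar q$ per state and one accepting cell. The pebble starts in the cell of the start state. For each letter $\sigma$ of $x$, the program does the following:

1. For all $q,q'$, move from $q$ to $\bar q'$ if the bit for $(q,\sigma,q')$ is set.
2. For all $q$, move from $\bar q$ to $q$.

At the end it moves from each $q$ to the accepting cell if the acceptance bit of $q$ is set. This program has width $2s+1$, and it accepts the key of a DFA exactly when that DFA accepts $x$.

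Fix $J$ so that $W^{10}\le n^{\delta/2}$ for large $n$, and let $N$ be a sufficiently large polynomial in $s$. For some $n\le N$, the $n$-state members of $R$ have at least $2^{N^\delta}/N$ skeletons. There are only $n^{2n}$ transition tables, so $n\ge N^{\delta/2}$. In particular, these members are $J$-good once $N$ is large.

Theorem 12 applies to them with key length at least $N^{\delta/3}$ and width $N^{\Omega(1)}$. We choose the polynomial $N$ so that these exceed $2s^2+s$ and $2s+1$. Let $g$ send the DFA with key $\kappa$ to $M_\kappa$, and let $f(x)=x_{P(x)}$. □

**Corollary 14** *For a class $R$ of typical DFAs, the statements $R_{WORD}\trianglelefteq R$, $R_{BF}\trianglelefteq R$ and $R_{DFA}\trianglelefteq R$ are equivalent.*

**Proof:** We have $R_{WORD}\trianglelefteq R_{BF}\trianglelefteq R_{DFA}$, by padding and Theorem 4. Apply Theorem 7. □

## 5 Typical Automata

This section proves Lemma 10. We begin by showing that iterating a random mapping produces a small set without concentrating weight on any one point.

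**Lemma 15** *Let $\pi$ be a distribution on a finite set $S$, with all probabilities at most $\eta$. Let $\psi:S\to S$ have independent values with law $\pi$.*

(i) *The expected number of points on cycles of $\psi$ is $O(\sqrt{|S|})$. So is the expected number of points reachable from any given point.*

(ii) *For any $m$, if $\pi'$ is the image of $\pi$ under $\psi^m$, then $\mathbb E\sum_p\pi'(p)^2=O(\eta^{1/4})$, uniformly in $m$.*

**Proof:** Let $d_k$ be the probability that $k$ independent draws from $\pi$ are distinct. By Maclaurin's inequality it is largest for uniform $\pi$, so $d_k\le\exp(-k(k-1)/(2|S|))$. The expected number of points on cycles of length $k$ is $d_k$. The probability that a given point reaches more than $k$ points is at most $d_k$. Summing over $k$ proves (i).

The expectation in (ii) is $\Pr[\psi^m(x)=\psi^m(x')]$, for independent $x,x'$ with law $\pi$. Reveal the trajectory $x=x_0,x_1,\dots$ up to its first repetition $x_r=x_c$, where $c<r$. Put $A=\{x_0,\dots,x_{r-1}\}$ and $\lambda=r-c$.

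For $\psi^m(x')$ to equal $\psi^m(x)$, the trajectory of $x'$ must first enter $A$ at a time $i$ and a point $x_j$ with $i\equiv j\pmod\lambda$. First entry at time $i$ and point $x_j$ has conditional probability $\theta_i\pi(x_j)$, where $\theta_i$ is the probability that $i$ draws are distinct and outside $A$. The sequence $\theta_i$ is nonincreasing, $\theta_0=1$, and $\pi(A)\sum_i\theta_i\le1$. The conditional probability of equality is therefore at most
$$\sum_{j<r}\pi(x_j)\sum_{i\equiv j\ (\mathrm{mod}\ \lambda)}\theta_i
\ \le\ \pi(A)\Big(1+\frac1\lambda\sum_i\theta_i\Big)
\ \le\ \pi(A)+\frac1\lambda .$$

Once the first trajectory has visited mass $\sqrt\eta$, each step repeats a point with probability at least $\sqrt\eta$. Each new point adds mass at most $\eta$. Hence $\mathbb E\,\pi(A)\le3\sqrt\eta$.

A sequence $x_0,\dots,x_{r-1}$ together with an index $c$ occurs with probability $\pi(x_c)\prod_{i<r}\pi(x_i)$. By symmetry, $c$ is uniform given $r$, and so $\mathbb E[1/\lambda\mid r]\le(1+\ln r)/r$. A union bound gives $\Pr[r\le\eta^{-1/3}]\le\eta^{1/3}$. Thus $\mathbb E[1/\lambda]=O(\eta^{1/4})$, which proves (ii). □

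When we follow runs in a random DFA, we reveal each transition on its first use. A *coincidence* is a random draw, of a start state or of a transition, that gives a state already seen.

**Lemma 16** *Whp every word of length at most $2L+1$ acts as an at most $K$-to-one map.*

**Proof:** Fix a word, and run it from $L$ independent uniform states. This takes at most $4L^2$ draws. If all the runs end in the same state, each run after the first contains a coincidence. This has probability at most $(16L^4/n)^{L-1}$.

If some state has more than $K$ preimages, the runs all end there with conditional probability at least $(K/n)^L$. Such a state therefore exists with probability at most $n(16L^4/K)^L=n16^{-L}$. Sum over the fewer than $2^{2L+2}$ words. □

**Proof of Lemma 10:** We verify the five conditions in order.

**The hub.** Let $S_0=[n]$, let $\mu_0$ be uniform, and let $\psi_0(q)=qa$. For $j\ge1$, let $S_j$ and $\mu_j$ be the images of $S_0$ and $\mu_0$ under $v_j$, and define $\psi_j:S_j\to S_j$ by $\psi_j(p)=pb^jv_j$. Then $S_{j+1}$ is the set of cyclic points of $\psi_j$, and $\mu_{j+1}$ is the image of $\mu_j$ under $\psi_j^n$.

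We claim that whp, for all $j\le J$,
$$|S_j|\le n^{2^{-j}}L,\qquad \max_p\mu_j(p)\le n^{-10^{-j}}.\tag{1}$$
This holds for $j=0$. Suppose it holds for $j$ and that, given what has been revealed, the values of $\psi_j$ are independent with law $\mu_j$. Then Lemma 15 and Markov's inequality give (1) for $j+1$ whp. For the second bound, use $\max\mu_{j+1}\le(\sum_p\mu_{j+1}(p)^2)^{1/2}$ and $\eta^{1/4}=o(\eta^{1/5})$.

To obtain this independence, we reveal the automaton in rounds. Round 0 reveals all $a$-transitions, and round 1 reveals the $b$-transitions from $S_1$. These give (1) for $j=1,2$. In particular, we may assume $|S_1|\le n^{0.51}$ and $|S_2|\le n^{0.26}$.

For $2\le i<J+D$, round $i$ reveals the $b$-transitions from the states $pb^{i-1}$, $p\in S_2$. Call round $i\ge1$ *clean* if the states
$$pb^{i'}\qquad(p\in S_2,\ 1\le i'\le i)$$
are all distinct and outside $S_1$. We stop at the first round that is not clean. If round $i-1$ is clean, the states $pb^i$, $p\in S_2$, are independent and uniform given the past.

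Whp every round is clean. For round 1, the letter $b$ is injective on $S_2$ because $\psi_1$ is. If $p\in S_2$ and $pb=y\in S_1$, then $p$ is reachable from $yv_1$ under $\psi_1$. For fixed $p,y$, this reachability does not depend on $pb$. By Lemma 15(i), the expected number of such pairs, given round 0, is $O(|S_1|^{3/2}/n)=o(1)$. The later rounds make $O(n^{0.36})$ draws, each of which spoils cleanness with probability $O(n^{-0.49})$.

For $2\le j\le J$, a run on $v_j$ from any state uses only transitions revealed before round $j$. This follows by induction from the definition of $v_j$. Hence, for $2\le j<J$, round $j$ makes the values of $\psi_j$ independent with law $\mu_j$. This proves (1).

So $|H|\le W$ and all weights are at most $\rho$. The states that are not heavy have total weight at most $1/W$, so there are at least $1/(2\rho)$ heavy states. The accepting set is independent of the transitions, and (G1) follows whp.

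Let $X$ be the set of states whose $b$-transitions were revealed before round $J$. Then $|X|\le2n^{0.51}$, and runs on $v$ take $b$-transitions only from $X$.

**The controls.** Each of the rounds $J,\dots,J+D-1$ produces a control whose values, given the past, are independent with law $\mu$. Such a map meets a given request with the following probability.

- *Merge:* at least $(1-4w^2\rho)\sum_p\mu(p)^2\ge1/(2W)$.
- *Place:* at least $W^{-4}$.
- *Prepare:* at least $W^{-2}/2$.

For the last bound, $\gamma(p_1)$ is a heavy state at which $\varphi_0$ and $\varphi_1$ differ with probability at least $W^{-2}$. Each later $\gamma(p_j)$ must be heavy, and its two images must avoid at most $4w$ earlier images. By flatness this fails with probability at most $1/W+8w\rho^{1/3}$. The sum over at most $2w$ indices is $o(1)$.

The requests are determined by $H$ and $\mu$, and there are $W^{O(W)}\le\exp(W^2)$ of them. The probability that all rounds are clean and some request is never met is at most
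$$\exp(W^2)\,(1-W^{-4})^D=o(1).$$
This proves (G2).

**The probes.** After the last round, the set $Z=Hb^{J+D-1}$ consists of $|H|$ states whose $b$-transitions are unrevealed. Reveal all other transitions. By Lemma 16, whp every word of length at most $2L+1$ is at most $K$-to-one wherever it is defined in this partial automaton. Fix a partial automaton with this property. The states $y_p=pb^{J+D}$, for $p\in H$, are still independent and uniform.

Fix $z$ with $|z|\le2L+1$. The *outcome* of a state $y$ is $\bot$ if its run on $z$ visits $Z$, and is $yzv$ otherwise. Since $Z\cap X=\emptyset$, outcomes are determined by the partial automaton. For uniform $y$, each outcome in $H$ has probability at most $K\rho$. By considering the first visit to $Z$, the outcome $\bot$ has probability at most $(2L+2)KW/n\le K\rho$.

For a fixed outcome, consider the total weight of those $p$ for which $y_p$ has that outcome. Its mean is at most $K\rho$, and $\sum_p\mu(p)^2\le\rho$. By Hoeffding's inequality, it exceeds $\rho^{1/3}/2$ with probability $\exp(-\Omega(\rho^{-1/3}))$. Whp this happens for none of the at most $2^{2L+2}(W+1)$ choices of word and outcome.

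If the probe for $z$ maps $p$ to $p'$, then $y_p$ has outcome $p'$ or $\bot$. This proves (G3).

**The types.** The first half of (G4) follows from Lemma 16. For the second half, write $q\sim_iq'$ if $qzv=q'zv$ for all $|z|\le i$. Let $Y_i$ be the set of states that are $\sim_i$-equivalent to some other state. These sets decrease with $i$, and we must show $|Y_L|\le L$. We first prove a weak bound, and then sharpen it by expansion.

Put $k=3\cdot10^J$, so that $\rho^k=n^{-3}$. Condition only on the rounds before round $J$, assuming that they are clean and that (1) holds. The map $q\mapsto qv$ is then fixed, and the $b$-transitions outside $X$ are independent and uniform.

Call $q$ *plain* if $q,qb,\dots,qb^k$ lie outside $X$ and have distinct images under $v$. Starting from a uniform $q$, each of these states is a fresh uniform draw until the condition first fails. Each draw causes failure with probability at most $|X|/n+k\rho=O(\rho)$. So whp at most $n\sqrt\rho$ states are not plain.

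Next, whp the following holds for all $q,q'$:
$$q\text{ plain and }q\sim_kq'\quad\Longrightarrow\quad qb^k=q'b^k.\tag{2}$$
Indeed, suppose the two runs on $b^k$ meet, say $qb^i=q'b^j$. Then $qb^iv=q'b^jv=qb^jv$, so $i=j$ by plainness, and the conclusion holds. To bound the event that the hypothesis holds and the runs do not meet, reveal the run of $q'$ first. Each of the $k$ steps from $q$ must then be fresh and must land in a prescribed preimage under $v$. This has probability at most $\rho^k=n^{-3}$. A union bound over pairs proves (2).

We also need an unconditional estimate. The expected number of pairs $q\ne q'$ with
$$qb^k=q'b^k\quad\text{and}\quad qab^k=q'ab^k\tag{3}$$
is $O(1)$. To see this, reveal the four runs, regarding $q$ and $q'$ as already seen. If (3) holds with at most one coincidence, the underlying undirected multigraph of the runs is a tree. In a tree, two equally long paths from $q$ and $q'$ to a common endpoint share exactly a final segment. The first equality therefore says that the path from $q$ to $q'$ begins with the $b$-transition of $q$. The second says that it begins with the $a$-transition, a contradiction. So (3) requires two coincidences, which have probability $O(n^{-2})$.

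If $q\in Y_{k+1}$ and both $q$ and $qa$ are plain, then (2) shows that $q$ belongs to a pair satisfying (3). Since $a$ is at most $K$-to-one, whp
$$|Y_{k+1}|\le(K+1)n\sqrt\rho+L\le n/\log n.\tag{4}$$

Two further unconditional properties hold whp.

- Every nonempty $Y$ with $|Y|\le n/\log n$ satisfies $|Y\cup Ya\cup Yb|>1.8|Y|$. The probability of a violation of size $s$ is at most
$$\binom ns\binom n{\lfloor0.8s\rfloor}\Big(\frac{1.8s}n\Big)^{2s}\le\big(24(s/n)^{0.2}\big)^s,$$
and these bounds sum to $o(1)$.
- At most $\log n$ states are *clones*, meaning that another state has the same $a$-successor and the same $b$-successor. The expected number of clones is at most 1.

Suppose $Y_L\neq\emptyset$. Since $1.1^{L-k-1}>n$, there is an $i$ with $k+1<i\le L$ and $|Y_{i-1}|\le1.1|Y_i|$. Put $Y=Y_i$.

Let $q\in Y$, and choose $q'\ne q$ with $q\sim_iq'$. For each letter $\sigma$, either $q\sigma\in Y_{i-1}$ or $q\sigma=q'\sigma$. Consequently, every state of $(Ya\cup Yb)\setminus Y_{i-1}$ receives at least two transitions from $Y$. Moreover, a member of $Y$ can send both its transitions outside $Y_{i-1}$ only if it is a clone. By (4) the expansion property applies to $Y$, and
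$$1.8|Y|<|Y\cup Ya\cup Yb|\le1.1|Y|+\frac{|Y|+\log n}2 .$$
Thus $|Y_L|\le|Y|\le2.5\log n\le L$, which proves (G4).

**The core.** By Lemma 6, it remains to bound the number of accessible states outside the core. For sets $C$ with $|C|\ge0.7n$, the events "$C$ is closed and strongly connected" are disjoint. Each depends only on the transitions from $C$. Given one of them, the search from state 1 outside $C$ is dominated by a branching process with mean offspring $0.6$. Its expected size is at most $2.5$, so it is at most $L$ whp. This proves (G5). □

## 6 Unpredictable Classes

Combining Theorem 7 with the reductions of Kearns and Valiant [10] gives the following.

**Corollary 17** *Suppose that RSA inversion, or the factoring of Blum integers, is hard for polynomial-size circuits. Then no class of DFAs whose typical members satisfy condition* (c) *is predictable.*

The next consequence does not mention typical automata. A *hint* is an arbitrary function $\Lambda$ on DFAs, whose value on the target is disclosed to the learner. For an $n$-state DFA $M$, let $p_\Lambda(M)$ be the fraction of the $n$-state DFAs with hint $\Lambda(M)$ that have the same skeleton as $M$.

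**Corollary 18** *Suppose that, for some $\delta>0$, a random DFA satisfies $p_\Lambda(M)\le2^{-n^\delta}$ whp. Then there are sets $B_n$, containing $\Lambda(M)$ whp, with the following property. For every choice of $\lambda_n\in B_n$ for all large $n$, the class*
$$\bigcup_n\{M: M\text{ has }n\text{ states and }\Lambda(M)=\lambda_n\}$$
*is complete. The hypothesis holds for every hint of at most $0.6\,n\log n$ bits.*

**Proof:** Whp $M$ is typical and satisfies $p_\Lambda(M)\le2^{-n^\delta}$. Let $B_n$ consist of the hint values given which this event has probability at least $1/2$. By Markov's inequality, $\Lambda(M)\in B_n$ whp. For each value in $B_n$, the typical automata with that hint have at least $2^{n^\delta}/2$ skeletons. Apply Theorem 7.

For the last statement, a given skeleton with $j$ states occurs with probability at most $n^{j-1}n^{-2j}\le n^{-j}$. Whp the skeleton of $M$ has $j\ge0.7n$. Also whp, the hint of $M$ is a value of probability at least $n^{-0.6n-1}$. In that case $p_\Lambda(M)\le n^{1-0.1n}$. □

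Theorem 12 also gives a quantitative bound. With the list of skeletons as advice, any class can be predicted in time polynomial in $h_R(n),n,m,1/\epsilon$, by finding a skeleton and accepting set consistent with the sample. Under an exponential hardness assumption, this search is close to optimal.

**Corollary 19** *Assume there is a concept class with $t$-bit representations and words of length polynomial in $t$, such that:*

- *membership is computed by polynomial-size formulas in the representation and the word;*
- *for no $\theta<1$ can the class be predicted with error $1/4$ by circuits of size $O(2^{t^\theta})$.*

*Let $R$ be a class of typical DFAs with $h_R(n)\ge2^{n^\alpha}$ for all large $n$, and let $0<\alpha'<\alpha$. Then the members of $R$ with at most $n$ states cannot be predicted with error $1/4$ by circuits of size $2^{n^{\alpha'}}m^{O(1)}$.*

**Proof:** Choose $\alpha'<\beta<\alpha$, and put $N=\lceil t^{1/\beta}\rceil$. As in the proof of Theorem 7, there is an $n$ with $N^{\alpha/2}\le n\le N$ for which the $n$-state members have at least $2^{N^\alpha}/N$ skeletons. For a large enough fixed $J$, Theorem 12 then supplies $t$ key bits.

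By Barrington's theorem [3], a polynomial-size formula has a width-5 branching program of polynomial length. Substituting the input word gives a pebble program of constant width, whose key is the representation. A predictor for $R$ would therefore predict the assumed class with circuits of size $2^{O(t^{\alpha'/\beta})}t^{O(1)}$, a contradiction. □

## 7 Relaxations of Definitions

Theorem 7 excludes some automata, counts skeletons, and allows advice. None of these features can be dropped.

*Some automata must be excluded.* For each $d$, take the minimal DFAs of the nonempty subsets of $\Sigma^d$, padded with inaccessible states to exactly $2^{d+1}$ states. Each minimal DFA has one accepting state, so a skeleton serves at most $2^{d+1}$ of these languages. The resulting class has $h_R(n)\ge2^{\Omega(n)}$. Yet its members with at most $n$ states accept fewer than $n$ words altogether. It is predictable by memorization, and $R_{WORD}$ does not reduce to it.

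*Skeletons must be counted, rather than automata.* For each $n$, take a transition table that is typical with at least half of all accepting sets, and let the accepting set vary. This gives $2^{n-1}$ or more typical automata of each large size, but $h_R(n)\le n$. The class is not complete.

*Advice is needed.* Enumerate all pairs consisting of a polynomial-time map $f$ without advice and a polynomial $q$. For the $i$th pair, choose $m$ with $q(m)2^{-m}\le2^{-i-1}$. For $r\in\Sigma^m$, let $G_r$ consist of the DFAs with at most $q(m)$ states that, for every $x\in\Sigma^m$, accept $f(x,m,m)$ exactly when $x=r$.

These $2^m$ sets are disjoint. Summing their densities over all $n\le q(m)$ shows that one of them contains at most a $2^{-i-1}$ fraction of the $n$-state DFAs, for every $n$. Delete that set. After all the deletions, at least half of the DFAs of each size remain. The typical ones among them satisfy (c), since a typical skeleton has probability at most $n^{-0.7n}$. By construction, $R_{WORD}$ has no reduction to this class without advice.

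## 8 Conclusion

The completeness that Pitt and Warmuth proved for the class of all DFAs is inherited by very small subclasses. Among typical automata it is decided by the number of skeletons alone, and the threshold is $2^{n^{\Omega(1)}}$.

Several questions remain open. We showed only that the exceptional automata are a vanishing fraction; how small can that fraction be made? A class with superpolynomially many, but only $2^{n^{o(1)}}$, skeletons is not complete; must it still be unpredictable if its members are typical, under a suitable assumption? Can the advice be found efficiently when the class is given by a sampling algorithm? Finally, Corollary 14 shows that no class of typical DFAs is hard for boolean formulas without being hard for all DFAs. It does not settle the question in [13] of whether formula prediction itself is as hard as DFA prediction.
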